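# One Reflection Suffices, Constant Depth Does Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recurrent networks are commonly kept stable by giving their transition matrices spectral norm at most one. Recent sequence models do this with one input-dependent, generalized Householder reflection per token, which also lets all tokens be processed in parallel. We determine what this design costs. With one reflection per layer, $n+2$ layers of fixed width track any $n$-state automaton. Our main result is that $n-5$ layers do not, *however many* reflections they use: at polylogarithmic precision, depth $L\le n-5$ requires width $T^{\Omega(1/L)}$ on inputs of length $T$. The bound is unconditional, it is tight up to the constant in the exponent, and it fails as soon as the norm may be $1+\varepsilon$.

## 1 Introduction

Transition matrices of norm at most one keep a recurrence from exploding, and Householder reflections are a cheap way to build them (Arjovsky et al., 2016; Mhammedi et al., 2017). Long products of reflections are slow on parallel hardware, so Mathiasen & Hvilshøj (2020) proposed to use a single reflection chosen by an auxiliary network. Their auxiliary network looks at the vector being reflected. This makes the recurrence nonlinear, and its time steps remain sequential.

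If the auxiliary network looks only at the token and the layers below, the recurrence is linear and a parallel scan evaluates it. This is the design of DeltaNet (Schlag et al., 2021; Yang et al., 2024). Four such layers can multiply in any finite group (Siems et al., 2025). For general automata, the known stable constructions need a depth that grows with the automaton, while four layers suffice if the norm bound is given up (Peng et al., 2025). Is this trade-off real, or can a stable, parallel network of fixed depth track every automaton, perhaps with more reflections or more width?

We prove that the trade-off is real, and we find its price up to an additive constant: *one layer per state*. A single reflection achieves this, and no number of reflections does better.

### 1.1 Our Results

A *linear recurrent network* of depth $L$ and width $d$ reads tokens $x_1,\dots,x_T$. Layer $\ell$ has a state $h^\ell_t\in\mathbb R^d$ with $h_0^\ell=0$ and

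$$h_t^\ell=A_t^\ell h_{t-1}^\ell+b_t^\ell+\xi_t^\ell,\qquad (A_t^\ell,b_t^\ell)=N_\ell\big(t,x_t,h_{t-1}^{<\ell},h_t^{<\ell}\big).\tag{1}$$

The output at time $t$ is $N_{L+1}(t,x_t,h^{\le L}_{t-1},h^{\le L}_t)$. The auxiliary networks $N_\ell$ are *arbitrary functions*, so they absorb MLPs, normalizations, residual connections and positional encodings.

The network is *stable* if always $\|A_t^\ell\|\le1$ in spectral norm and $\|b_t^\ell\|\le1$. The second condition fixes the scale. The vectors $\xi^\ell_t$ model round-off. The network solves a task *with $p$ bits* if all its outputs are correct, on all inputs, whenever all $\|\xi_t^\ell\|\le2^{-p}$. Logarithms are in base two.

A *one-reflection network* is a stable network in which every update has the DeltaNet form

$$h\mapsto (I-\beta vv^T)h+\beta c\,v,\qquad \|v\|=1,\quad\beta\in[0,2],\quad c\in\mathbb R.\tag{2}$$

For $\beta=2$ this reflects $h$ in the hyperplane $v^Th=c$, and for $\beta=1$ it projects onto that hyperplane. A network *tracks* a deterministic automaton if it outputs the current state after each token.

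**Theorem 1.** *Every automaton with $n\ge2$ states is tracked by a one-reflection network of depth $n+2$ and width $2n^2$. The same network works for all $T$, with $\log T+O(1)$ bits, and does not use the argument $t$.*

For the lower bound, consider $n$ boxes and a ball that starts in box 1. Each token is a *move* $[i\to j]$ with $i\ne j$, which empties box $i$ into box $j$. The task $\mathrm{Box}_n$ is to say after each move whether the ball is in box 1. An automaton with $n$ states solves it. Similar tasks are used to test language models (Kim & Schuster, 2023).

**Theorem 2 (main result).** *Fix integers $n$, $1\le L\le n-5$ and $\alpha\ge1$. Let $T$ be sufficiently large, and suppose a stable network of depth $L$ and width $d$ solves $\mathrm{Box}_n$ at length $T$ with $p$ bits.*

1. *If $p\le(\log T)^\alpha$, then $d\ge T^{1/(50\alpha L)}$.*
2. *In all cases, $\max(d,p)>2^{\sqrt{\log T}}$.*

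The network may be designed separately for each $T$. After stacking heads and matrix-valued states into one vector, the theorem covers linear recurrences with orthogonal transitions, Mamba (Gu & Dao, 2023), DeltaNet, Gated DeltaNet (Yang et al., 2025), and DeltaProduct with any number of reflections (Siems et al., 2025). A short convolution is a shift register and counts as one more stable layer.

Some limit on precision is necessary, since one exact real number can store the whole input. Exact networks with polynomial Lipschitz constants and inverse-polynomial margin meet our definition with $O(\log T)$ bits (Lemma 5).

The form of the exponent and the norm bound are both sharp.

**Theorem 3.** *Every finite automaton is tracked with $\log T+O(1)$ bits by*

1. *a one-reflection network of depth $L$ and width $\lceil T^{1/L}\rceil$, for any $L\geq 1$;*
2. *a network of depth $4$ and width independent of $T$ with $\|A_t^\ell\|\le1+\varepsilon$, for any $\varepsilon>0$.*

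Two consequences follow. In the first, the tokens are assignments $z\leftarrow\varphi(z',z'')$, where $\varphi$ is any Boolean function, and the network must output the values of the variables.

**Corollary 1.** *Let $k\ge3$. A stable network of depth at most $2^k-5$ that executes programs on $k+1$ Boolean variables with polylogarithmically many bits has width $T^{\Omega(1)}$.*

**Corollary 2.** *For every $L$, some automaton is tracked by stable networks of bounded width with $O(\log T)$ bits at depth $L+1$, but not at depth $L$.*

Section 2 proves Theorem 2, and Section 3 proves Theorems 1 and 3. The corollaries are derived in the Appendix.

## 2 Stable Recurrences

### 2.1 Background

We use three known tools. Write $\mathrm{KL}$ for relative entropy in nats and $\mathrm{TV}$ for total variation distance.

**Fact 1.** *Applying a Markov kernel to both arguments does not increase $\mathrm{KL}$. Moreover,*

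$$\mathrm{KL}\big(\tfrac{\mu+\nu}2\,\big\|\,\gamma\big)\le\tfrac12\mathrm{KL}(\mu\|\gamma)+\tfrac12\mathrm{KL}(\nu\|\gamma)-\tfrac12\mathrm{TV}(\mu,\nu)^2.$$

Indeed, with $\bar\mu=(\mu+\nu)/2$, the convexity gap equals $\frac12\mathrm{KL}(\mu\|\bar\mu)+\frac12\mathrm{KL}(\nu\|\bar\mu)$, and Pinsker's inequality applies.

**Fact 2** (Barrington, 1989). *For every $g\in\mathrm{Alt}(5)$ and $k\geq 1$ there are $m\le4k^2$, elements $g_1,\dots,g_m\in\mathrm{Alt}(5)$ and indices $i_1,\dots,i_m$ such that*

$$g_m^{\,y_{i_m}}\cdots g_1^{\,y_{i_1}}=g^{\,y_1y_2\cdots y_k}\quad\text{for all }y\in\{0,1\}^k.$$

Every element of $\mathrm{Alt}(5)$ is a commutator in that group, so one splits the variables into two halves and recurses.

For $y\in\{0,1\}^{k\times J}$, let $\mathrm{GIP}(y)=\sum_j\prod_iy_{ij}\bmod2$.

**Fact 3** (Babai et al., 1992). *Let $S=S_1\cap\dots\cap S_k\subseteq\{0,1\}^{k\times J}$, where membership in $S_i$ does not depend on row $i$. If $\mathrm{GIP}$ is constant on $S$, then $S$ has density at most $\exp(-J/4^k)$.*

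This follows from $k$ applications of Cauchy–Schwarz, which give $|\mathbb E\,\mathbf 1_S(-1)^{\mathrm{GIP}}|^{2^k}\le(1-2^{1-k})^J$.

### 2.2 Trading a Box for a Layer (Proof Sketch)

The transitions of the first layer depend only on the time and the token. We look for words that act differently on the boxes but leave this layer in the same state, up to round-off.

With the help of one spare box, an entropy argument gives two words that permute the other boxes differently and have polynomially close transition matrices. This is not yet enough, because the layer could keep the answer in its low-order bits.

We therefore string many such pairs together and use them as switches. The transition matrix is then very nearly a low-degree polynomial in the switch positions. By Fact 2, the permutation can be made to encode $\mathrm{GIP}$, and by Fact 3 the polynomial cannot determine it. The resulting collision is far more accurate.

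Accurate switches let us perform any move on the remaining $n-1$ boxes without the first layer learning which one. That layer can then be deleted. Each layer costs one box and a factor in length, and eventually no layers are left.

### 2.3 Proofs

The first two steps concern six boxes and a fixed dimension $D$. A *system* assigns a $D\times D$ matrix $C_t(a)$ with $\|C_t(a)\|\le1$ to every time $t\ge1$ and every move $a$. For a word $w$ of length $t$, put $C(w)=C_t(w_t)\cdots C_1(w_1)$.

A move $[i\to j]$ acts on boxes by sending $i$ to $j$ and fixing the others. A word is *clean* if it maps $\{1,\dots,5\}$ bijectively onto itself. We call this permutation $\pi(w)$.

The move $[6\to1]$ is clean with $\pi=1$, and serves as padding. The word $[i\to6][j\to i][6\to j]$ transposes $i$ and $j$. Hence every element of $\mathrm{Sym}(5)$ comes from a clean word of length exactly 12.

Let $\mathrm{Coll}(\Lambda,\delta)$ denote the following statement.

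> Every system has clean words $u,u'$ of length $\Lambda$ with $\pi(u)\ne\pi(u')$ and $\|C(u)-C(u')\|\le\delta$.

Changing one factor in a product of contractions changes the product by no more than it changes that factor. In particular, padding shows that $\mathrm{Coll}(\Lambda,\delta)$ stays true when $\Lambda$ grows. Dropping the first steps of a system gives another system, so such a pair exists in *every* time slot of length $\Lambda$.

#### 2.3.1 Norm at Most One Implies Collisions

The idea of the first step is that contractions have a finite supply of relative entropy. Merging two histories that they can tell apart uses some of it up.

**Lemma 1.** *If $0<\delta\le1$ and $\Lambda\ge1200D^3/\delta^2$, then $\mathrm{Coll}(\Lambda,\delta)$ holds.*

*Proof.* Let $a_0=[1\to6]$, $a_1=[2\to1]$, $a_2=[6\to2]$ and $a_{i+3}=a_i$. Let $c_0$ be the inclusion of $\{1,\dots,5\}$ into the six boxes, and let $c_{i+1}=a_i\circ c_i$. Then $c_3$ is the transposition $(1\,2)$ and $c_6=c_0$, so we read indices modulo 6. Moves are idempotent, which gives

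$$a_i\circ c_i=a_i\circ c_{i+1}=c_{i+1}.\tag{3}$$

For $t\ge6$ we define random words $w_{t,i}$ of length $t$ that always act as $c_i$. For $1\le i\le6$, let $w_{6,i}$ be $a_0\cdots a_{i-1}$ with its last move repeated up to length 6. To obtain $w_{t+1,i+1}$, choose between $w_{t,i}$ and $w_{t,i+1}$ by an independent fair coin and append $a_i$. By (3), the result acts as $c_{i+1}$.

Let $G$ be an independent $D\times D$ matrix of standard Gaussians, with law $\gamma$. Put $R=4D/\delta$, let $\mu_{t,i}$ be the law of $R\,C(w_{t,i})+G$, and define

$$F_t=\sum_{i=0}^5\mathrm{KL}(\mu_{t,i}\|\gamma)\ge0.$$

A Gaussian shifted by $X$ has relative entropy $\|X\|_F^2/2$. Since $\|C(w)\|_F^2\le D$, we get $F_6\le3R^2D$.

For $\|C\|\le1$, consider the Markov kernel

$$Z\mapsto CZ+(I-CC^T)^{1/2}G',$$

where $G'$ is a fresh copy of $G$. For any $X$ independent of $G$, it sends the law of $X+G$ to the law of $CX+G$. It therefore fixes $\gamma$. For $C=C_{t+1}(a_i)$, it sends $(\mu_{t,i}+\mu_{t,i+1})/2$ to $\mu_{t+1,i+1}$. Fact 1 gives

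$$F_{t+1}\le F_t-\frac12\sum_{i=0}^5\mathrm{TV}(\mu_{t,i},\mu_{t,i+1})^2\le F_t-\frac16\mathrm{TV}(\mu_{t,0},\mu_{t,3})^2,\tag{4}$$

where the last step applies the triangle inequality and Cauchy–Schwarz to the terms $i=0,1,2$.

Suppose that $\|C(u)-C(u')\|>\delta$ for all possible values $u$ of $w_{t,0}$ and $u'$ of $w_{t,3}$. Then $RC(u)$ and $RC(u')$ are more than $4D$ apart in Frobenius norm. By Markov's inequality, $\|G\|_F<2D$ with probability at least $3/4$. The $2D$-neighborhood of the matrices $RC(u)$ thus has mass at least $3/4$ under $\mu_{t,0}$ and at most $1/4$ under $\mu_{t,3}$. By (4), $F_{t+1}\le F_t-1/24$.

This can happen at most $72R^2D=1152D^3/\delta^2$ times. So for some $t\le\Lambda$ there are $\delta$-close words $u,u'$ with $\pi(u)=1$ and $\pi(u')=(1\,2)$. Pad both to length $\Lambda$. ∎

#### 2.3.2 Enforcing High Precision

We next make the collisions more accurate than round-off. This requires control over their permutations. A *$g$-switch with error $\delta$* is a pair of clean words of equal length, called *off* and *on*, whose permutations are $1$ and $g$ and whose matrices are within $\delta$.

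**Lemma 2.** *Assume $\mathrm{Coll}(\Lambda,\delta)$. Then for each $g\in\mathrm{Alt}(5)$, every system has a $g$-switch of length $120(\Lambda+24)$ and error $120\delta$.*

*Proof.* Use 120 consecutive slots of length $12+\Lambda+12$. In the middle of each slot, take a pair $u,u'$ given by $\mathrm{Coll}(\Lambda,\delta)$. For any $\rho\in\mathrm{Sym}(5)$, precede both words by a word for $\rho$, and follow both by a word for $(\pi(u)\rho)^{-1}$. The two results are $\delta$-close, with permutations

$$1\qquad\text{and}\qquad\rho^{-1}\pi(u)^{-1}\pi(u')\rho.$$

So slot $s$ provides a $g_s$-switch, where we may choose $g_s$ freely in some nontrivial conjugacy class of $\mathrm{Sym}(5)$.

The permutations obtainable from the first $s$ slots form the set $X_s=X_{s-1}\cup g_sX_{s-1}$, with $X_0=\{1\}$. Every nontrivial conjugacy class generates a subgroup containing $\mathrm{Alt}(5)$. Thus, as long as $X_{s-1}$ does not contain $\mathrm{Alt}(5)$, some choice of $g_s$ makes $X_s$ strictly larger. Since $|\mathrm{Sym}(5)|=120$, we can arrange that $g\in X_{120}$.

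Let *off* have every slot off, and let *on* be a setting that produces $g$. They differ in at most 120 slots. ∎

From here on, $M$ is an integer that exceeds a sufficiently large absolute constant, and $k=\lceil\log M\rceil$.

**Lemma 3.** *Let $D\le M$ and $\delta\le M^{-14}$. Then $\mathrm{Coll}(\Lambda,\delta)$ implies*

$$\mathrm{Coll}\big(M^7\Lambda,\ \max(2^{-M},\delta^{k/2})\big).$$

*Proof.* Let $J=M^6$, let $y\in\{0,1\}^{k\times J}$, and let $g\in\mathrm{Alt}(5)$ have order two. Apply Fact 2 to each column of $y$ and concatenate the results. This gives $m\le4k^2J$ factors, each controlled by one entry of $y$, whose product is $g^{\mathrm{GIP}(y)}$.

Implement the factors by consecutive switches from Lemma 2. We obtain clean words $w(y)$ with $\pi(w(y))=g^{\mathrm{GIP}(y)}$. Their common length is $120m(\Lambda+24)\le M^7\Lambda$. Writing $y_{(s)}$ for the entry that controls switch $s$, we have

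$$C(w(y))=(U_m+y_{(m)}\Delta_m)\cdots(U_1+y_{(1)}\Delta_1),\qquad\|U_s\|\le1,\quad\|\Delta_s\|\le120\delta.$$

Put $\theta=120m\delta$. Then $\theta\le M^7\delta/2\le\sqrt\delta/2$.

Expand the product. The terms with at least $k$ factors $\Delta_s$ have total norm at most $\sum_{j\ge k}\theta^j\le2\theta^k$. Every other term involves fewer than $k$ entries of $y$, so it misses a row. Grouping these terms by the first row they miss gives

$$\Big\|C(w(y))-\sum_{i=1}^k\Phi_i(y)\Big\|\le2\theta^k,\tag{5}$$

where $\Phi_i$ does not depend on row $i$ and $\|\Phi_i(y)\|\le e^\theta\le2$.

Divide $[-2,2]$ into cells of length at most $2^{-M-1}/(kD)$. At most $e^M$ cells are needed. Classify each $y$ by the cells that contain the $kD^2$ entries of $\Phi_1(y),\dots,\Phi_k(y)$. There are at most $\exp(kM^3)$ classes, and each has the form required by Fact 3. Since $4^k\le4M^2$, the largest class has density at least

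$$\exp(-kM^3)>\exp(-M^4/4)\ge\exp(-J/4^k).$$

It therefore contains $y,y'$ with $\mathrm{GIP}(y)\ne\mathrm{GIP}(y')$, and so $\pi(w(y))\neq\pi(w(y'))$. Sharing a class gives $\|\Phi_i(y)-\Phi_i(y')\|\le2^{-M-1}/k$ for each $i$. By (5),

$$\|C(w(y))-C(w(y'))\|\le2^{-M-1}+4\theta^k\le\tfrac12\,2^{-M}+\tfrac12\,\delta^{k/2}.\qquad∎$$

Start from Lemma 1 with $\delta=M^{-14}$ and $\Lambda=M^{32}$, and apply Lemma 3 a total of $r$ times. The error becomes $\max(2^{-M},M^{-14(k/2)^r})$. Hence, for $D\le M$,

$$\mathrm{Coll}(M^{32+7r},2^{-P})\quad\text{holds whenever}\quad P\le\min\big(M,(\tfrac12\log M)^{r+1}\big).\tag{6}$$

#### 2.3.3 Accurate Collisions Remove a Layer

We now return to deep networks. Removing a layer merges time steps and enlarges the offsets. We therefore call a network *$B$-stable* if $\|A_t^\ell\|\le1$ and $\|b_t^\ell\|\le B$.

**Lemma 4.** *Suppose every system of dimension $d+1$ has a $g$-switch of length $\Lambda$ and error $\delta$ for each $g\in\mathrm{Alt}(5)$. Let $n\ge6$, $2n^2\Lambda\le K\le T$ and $8\delta TB\le2^{-p}$.*

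*If a $B$-stable network of depth $L\ge1$ and width $d$ solves $\mathrm{Box}_n$ at length $T$ with $p$ bits, then a $KB$-stable network of depth $L-1$ and width $d$ solves $\mathrm{Box}_{n-1}$ at length $\lfloor T/K\rfloor$ with $p$ bits.*

*Proof.* The first layer uses pairs $(A_t(a),b_t(a))$ that depend only on the time and the move. Define

$$C_t(a)=\frac1{1+1/T}\begin{pmatrix}A_t(a)&b_t(a)/(TB)\\0&1\end{pmatrix}$$

for $t\le T$, and $C_t(a)=I$ afterwards. Then $\|C_t(a)\|\le1$. The matrix $(1+1/T)C_t(a)$ performs the error-free update on the vector $(h,TB)$.

*Hiding a move.* For distinct $i,j\le n-1$, choose five boxes among $1,\dots,n-1$ that include $1,2,i,j$. Choose an even permutation $\sigma_{ij}$ of these five with $\sigma_{ij}(i)=1$ and $\sigma_{ij}(j)=2$. With box $n$ as the sixth box, switches for $\sigma_{ij}$ and $\sigma_{ij}^{-1}$ exist in every time slot of length $\Lambda$.

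Cut time into blocks of length $K$. Fill block $s$ with the following, in order:

1. a $\sigma_{ij}$-switch for each pair $(i,j)$;
2. the move $[1\to2]$;
3. a $\sigma_{ij}^{-1}$-switch for each pair $(i,j)$;
4. padding moves $[n\to1]$.

Let $w^s_0$ be the word with all switches off. Let $w^s_{ij}$ be the word in which only the two switches for $(i,j)$ are on. On boxes $1,\dots,n-1$, the word $w^s_{ij}$ acts as

$$\sigma_{ij}^{-1}\circ[1\to2]\circ\sigma_{ij}=[i\to j].$$

Its matrix is within $2\delta$ of the matrix of $w_0^s$.

*Freezing the first layer.* Let $\bar h_s$ be the error-free state of layer 1 after $w_0^1\cdots w_0^s$. Then $\|\bar h_s\|\le TB$. Starting from $\bar h_{s-1}$, the word $w^s_{ij}$ leads to a state whose distance from $\bar h_s$ is at most

$$(1+1/T)^K\cdot2\delta\cdot\sqrt2\,TB\le8\delta TB\le2^{-p}.$$

An admissible error in the last step of the block therefore puts the state exactly at $\bar h_s$. We use these errors in layer 1, and no others. Its whole trajectory in block $s$ is then a function of $s$ and $(i,j)$ alone.

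*The new network.* Given the move $[i\to j]$ at time $s$, the new network runs the old layers $2,\dots,L$ through $w^s_{ij}$. These layers receive errors only in the last step of the block.

Fix $s$, the move, and the states of layers $2,\dots,\ell-1$ at both ends of the block. These data determine all states below layer $\ell$ throughout the block. Hence they determine the $K$ affine maps applied by layer $\ell$. The composition of these maps has a linear part of norm at most 1 and an offset of norm at most $KB$. The new layer thus has the form (1), with the last-step error as its error. In the same way, the old output at the end of the block is a valid output function.

Every admissible run of the new network comes from an admissible run of the old one, with the ball in the same box at the end of each block. So its outputs are correct. ∎

**Theorem 4.** *Let $M$ exceed a sufficiently large absolute constant, and let $r\ge0$ be an integer. Suppose that $n\le M$, $d+1\le M$ and*

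$$p+\log T+10\le\min\big(M,(\tfrac12\log M)^{r+1}\big).$$

*If a stable network of depth $L\le n-5$ and width $d$ solves $\mathrm{Box}_n$ at length $T$ with $p$ bits, then $T<2M^{(35+7r)L}$.*

*Proof.* By (6) and Lemma 2, there are switches of length $\Lambda=120(M^{32+7r}+24)$ and error $\delta=120\cdot2^{-p-10}/T$. Put $K=M^{35+7r}$. Then $K\ge2n^2\Lambda$ and $8\delta T\le2^{-p}$.

Suppose $T\ge2K^L$, and apply Lemma 4 a total of $L$ times. Its hypotheses persist: the product of the length and the offset bound never increases, and there are at least six boxes before each application.

We end with a network that has no layers and solves $\mathrm{Box}_{n-L}$ at length at least 2, where $n-L\ge5$. Its output depends only on the time and the current token. But the words $[1\to2][4\to5]$ and $[2\to1][4\to5]$ require different outputs. ∎

*Proof of Theorem 2.* For part 1, suppose $d<T^{1/(50\alpha L)}$. Take $r=\alpha$ and $M=\lfloor T^{1/(45\alpha L)}\rfloor$. For large $T$ the hypotheses of Theorem 4 hold, because $(\frac12\log M)^{\alpha+1}$ grows faster than $(\log T)^\alpha$. We get $T<2M^{42\alpha L}\le2T^{42/45}$, a contradiction.

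For part 2, suppose $d,p\le2^{\sqrt{\log T}}$. Take $M=\lceil2^{1+\sqrt{\log T}}\rceil$ and $r=\lceil\log M/\log(\frac12\log M)\rceil$. The hypotheses again hold for large $T$. We get $\log T=O(\log T/\log\log T)$, a contradiction. ∎

**Remark.** The Euclidean norm enters through the Gaussian kernel in Lemma 1, and it is essential. The 0/1 matrix of a move has $\ell_1$ operator norm one, and a single layer of these matrices solves $\mathrm{Box}_n$. Their spectral norm is $\sqrt2$.

## 3 Constructions

An update (2) can swap two coordinates, using $\beta=2$, $v=(e_i-e_j)/\sqrt2$ and $c=0$. It can overwrite coordinate $i$ by $c$, using $\beta=1$ and $v=e_i$. With $\beta=0$ it does nothing.

We use convenient initial states and scales. Translating and rescaling each state then gives $h_0=0$ and $\|b\|\le1$, and preserves the form (2).

In each construction, distinct error-free states of a layer are separated by a constant independent of $T$. Every auxiliary network first rounds its arguments to the nearest such states. By induction, a stable network then uses the same transitions as in the error-free run, and its states drift by at most $T2^{-p}$. So $\log T+O(1)$ bits suffice.

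### 3.1 One Reflection and $n+2$ Layers

We prove Theorem 1 by combining three known ideas: the cascade of Zeiger (1967), the two-reflection counter of Grazzi et al. (2025), and the delayed block updates of Peng et al. (2025). Updating the cascade from the top down lets all its layers share one buffer.

**The cascade.** Encode a state $q\in\{1,\dots,n\}$ by registers $z_1,\dots,z_{n-1}$, as follows. Delete state $z_1$, then the $z_2$-th remaining state, and so on. The survivor is $q$.

To apply a map $f$ of the states, set $z_1'=f(z_1)$ if $f$ is a permutation. Otherwise let $z_1'$ be the least state outside the image of $f$. In both cases $f$ maps the complement of $z_1$ into the complement of $z_1'$. After renumbering, this is a map on $n-1$ states that depends only on $f$ and $z_1$, and we recurse.

Each $z_j$ is thus permuted or reset, in a way determined by $f$ and the *old* values of $z_1,\dots,z_{j-1}$. If $z_j$ is stored as a standard basis vector, its update takes at most $n$ swaps or overwrites.

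**Clock and buffer.** Let $m=n(n-1)$. Layer 1 applies $h\mapsto1-h$, and so holds the parity of $t$. Layer 2 starts at a unit vector in the plane. Using the parity, it alternates between the reflections in two lines through the origin at angle $\pi/m$. Two steps rotate by $2\pi/m$, so these layers determine $t\bmod2m$.

Layer 3 writes a positive integer code of $x_t$ into coordinate $t\bmod2m$. It holds the last $2m$ tokens, with zeros in places not yet written.

**Registers.** Layer $3+j$ stores $z_j$. Cut time into blocks of length $m$. The registers rest during the first block. During each later block, we apply the composite map $f$ of the previous block, which is available from the buffer.

Give each register $n$ steps, in the order $z_{n-1},\dots,z_1$. While $z_j$ is updated, the registers below it still hold their old values. Its auxiliary network can therefore determine the next operation.

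**Output.** At any time, the clock, buffer and registers determine all operations still pending in the current block. The output function carries them out and decodes the state at the end of the previous block. It then applies the buffered tokens of the current block.

The depth is $3+(n-1)$ and the width is at most $2m\le2n^2$. ∎

### 3.2 Fewer Layers and More Width

For Theorem 3(1), let $d=\lceil T^{1/L}\rceil$. Cut time into nested blocks, those of level $\ell$ having length $d^\ell$. Layer $\ell$ has one coordinate for each of the $d$ sub-blocks of the current level-$\ell$ block.

At each step, layer $\ell$ overwrites the coordinate of the current sub-block. It writes an integer code for the composite map of the part of that sub-block read so far. For $\ell=1$ this map is given by the token. For $\ell>1$ it is obtained by composing the maps in layer $\ell-1$, up to that layer's current coordinate. The output is computed from layer $L$ in the same way. ∎

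### 3.3 Norm Slightly Above One

For Theorem 3(2), choose $m\ge2$ with $(1+\varepsilon)^{m-1}\ge\sqrt n$. Use the clock and buffer of Section 3.1 with this $m$.

Layer 4 starts at the basis vector of the initial state. Let $F$ be the 0/1 matrix of the previous block's map, with $F=I$ in the first block. Then $\|F\|\le\sqrt n$. The layer applies $F/\sqrt n$ in the first step of a block, and multiplies by $n^{1/(2m-2)}\le1+\varepsilon$ in each remaining step. Its state is always a known multiple of the basis vector for the state at the end of the previous block, and the buffer supplies the later tokens.

Any product of consecutive transitions is the matrix of a map times a scalar of size at most $\sqrt n$. Errors therefore add up to at most $nT2^{-p}$. ∎

## 4 Related Work

**Reflection Based Recurrences.** Grazzi et al. (2025) showed that linear recurrences built from products of generalized reflections recognize all regular languages, with depth depending on the language. Siems et al. (2025) handled all groups with four layers and one reflection. They also discussed the tension between stability and the four-layer construction for all regular languages in RWKV-7 (Peng et al., 2025). Other constant-depth simulations are given by Terzić et al. (2025) and Merrill et al. (2026). These do not impose both the spectral norm bound and the precision limit. To our knowledge, Theorem 2 is the first proof that the two together force unbounded depth.

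**Lower Bounds.** Merrill et al. (2024) showed that diagonal recurrences cannot multiply in non-solvable groups, assuming $\mathsf{TC}^0\ne\mathsf{NC}^1$. Sarrof et al. (2024) gave unconditional limits for nonnegative diagonal gates at finite precision. Neither argument applies to reflections, which do multiply in all finite groups. Memory bounds such as those of Jelassi et al. (2024) do not apply either, since $\mathrm{Box}_n$ needs only $\log n$ bits of memory. Chen et al. (2024) proved unconditional depth–width trade-offs for Transformers on a function composition task.

**Similar Ideas.** Losing one state per layer parallels the theorem that the monoid of all maps on $n$ points has Krohn–Rhodes complexity $n-1$ (Rhodes, 1966). That theorem concerns exact finite machines on unbounded inputs. The entropy argument in Lemma 1 is modeled on Nayak's (1999) lower bound for quantum automata. Splitting a low-degree polynomial according to a missed row, as in Lemma 3, is due to Håstad & Goldmann (1991). Section 3.2 is the usual tree evaluation of a product.

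Mathiasen & Hvilshøj (2020) stress that it matters whether the auxiliary network sees the vector it reflects. Our results measure how much. If it does, one layer tracks any automaton, because reflecting $e_q$ along $e_q-e_{q'}$ gives $e_{q'}$. If it does not, about $n$ layers are needed.

## 5 Conclusion

At bounded width and logarithmic precision, the depth a stable linear recurrent network needs to track all $n$-state automata lies between $n-4$ and $n+2$. This holds both for one reflection per step and for arbitrary transitions of norm at most one. Below that range, the necessary width is $T^{\Theta(1/L)}$.

The results are worst-case and asymptotic, and the lookup tables in our constructions can be large. The lower bound does not cover softmax attention, or networks that rely on a particular rounding rule as a nonlinearity. The exact depth threshold and the case of hybrids with attention remain open.

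## A Appendix

### A.1 Proofs

#### A.1.1 Corollary 1

Identify $2^k$ boxes with the values of $k$ variables, box 1 being the initial value. Use the remaining variable as a flag.

The move $[i\to j]$ is a program of exactly $2k$ assignments. The first $k$ compute in the flag whether the variables equal $i$. The last $k$ set each variable to its value in $j$ if the flag is raised, and leave it unchanged otherwise.

Merge every $2k$ steps into one, as in the proof of Lemma 4 but keeping all layers, and divide the states by $2k$. This gives a stable network of the same depth and width that solves $\mathrm{Box}_{2^k}$ at length $\lfloor T/(2k)\rfloor$ with $p+\log(2k)$ bits. Now apply Theorem 2. ∎

#### A.1.2 Corollary 2

Consider the automaton whose tokens are all maps on $n$ states. Let $\lambda(n)$ be the least depth at which stable networks of bounded width track it with $O(\log T)$ bits. Then $\lambda(1)=0$, and Theorem 2 shows that $\lambda$ is unbounded.

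One stable layer maintains the register $z_1$ of Section 3.1 without delay. It uses a permutation matrix for a permutation and $A=0$ for a reset. The layers above it can track the induced maps on $n-1$ states. Hence $\lambda(n)\le\lambda(n-1)+1$, so $\lambda$ takes every nonnegative integer value. ∎

### A.2 Exact Arithmetic with a Margin

**Lemma 5.** *Let $\Gamma\ge1$, and let a stable network answer by the sign of a real score. Suppose that moving each state argument by at most $\eta$ changes each $A_t^\ell$, each $b_t^\ell$ and the score by at most $\Gamma\eta$. Suppose also that, without errors, the score always has the correct sign and absolute value at least $1/\Gamma$. Then the network solves its task with $p=(L+2)\log(2\Gamma T^2)$ bits.*

*Proof.* Mark a run with errors by tildes. Let $E_\ell$ be its largest deviation from the exact run in layers $1,\dots,\ell$, with $E_0=0$. In layer $\ell$,

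$$\tilde h_t-h_t=\tilde A_t(\tilde h_{t-1}-h_{t-1})+(\tilde A_t-A_t)h_{t-1}+(\tilde b_t-b_t)+\xi_t.$$

Since $\|\tilde A_t\|\le1$ and $\|h_{t-1}\|\le T-1$, we get $E_\ell\le\Gamma T^2E_{\ell-1}+T2^{-p}$. By induction,

$$E_L\le(2\Gamma T^2)^L2^{-p}=(2\Gamma T^2)^{-2}.$$

The score changes by at most $\Gamma E_L<1/\Gamma$, so its sign is unchanged. ∎
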